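# On the Convergence of Tuning-Free Decentralized Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin algorithms are a standard tool for Bayesian learning, and their decentralized versions let a network sample a posterior without pooling its data. Existing guarantees require smooth potentials and step sizes chosen from constants that no node knows. In this paper, we remove both requirements for log-concave targets with bounded stochastic subgradients. Following an idea of X. Chen et al. (2021) for decentralized optimization, the nodes run a consensus protocol on the statistic that sets their step sizes. The sampler communicates once per gradient over a time-varying network. Besides a shared random seed and its budget of $T$ rounds, it needs only a crude range for the scale of the target. Its Kullback–Leibler (KL) error is $\tilde O(1/T)$. The leading term does not depend on the connectivity of the network, and the gradient variance in it is divided by the number of nodes. Even on one node, this improves the $\tilde O(1/\sqrt T)$ guarantee known for an idealized tuning-free Langevin schedule.

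## 1 Introduction

In decentralized Bayesian learning, each of $N$ nodes holds one part of a log-posterior and exchanges messages only with its neighbors. The usual samplers combine a local Langevin step with a gossip step (Parayil et al., 2020; Gürbüzbalaban et al., 2021; Bajwa et al., 2025). Their analyses assume smoothness, together with strong convexity or a log-Sobolev inequality. This excludes common models such as quantile regression and logistic regression with a Laplace prior. The step sizes also depend on global properties of the target and the network, which are hard to obtain when no machine sees the whole problem.

Tuning is a difficulty even on one machine. Sharrock and Nemeth (2025) propose the FUSE schedule and show that it recovers, up to logarithms, the $O(1/\sqrt T)$ KL bound of Durmus et al. (2019). Their theorems concern an idealized schedule computed from the exact laws of the iterates, and they leave its finite-particle implementation open. This raises the following question: *can a network sample a nonsmooth log-concave target, with one gossip step per gradient, without knowing the constants of the target, the oracle or the network?*

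We answer it positively. Our starting point is the work of X. Chen et al. (2021). They showed that unequal adaptive learning rates make a network minimize a reweighted objective, and repaired this by dynamic average consensus on the adaptive statistic. We apply that mechanism to a statistic suited to sampling, namely the radius of the target. Our **contributions** are the following:

- We show that step sizes computed from local gradient norms can keep a decentralized sampler far from its target at every iteration.
- We analyze a Langevin framework with consensus on step sizes (Theorem 2). The injected noise smooths the local potentials, so the network affects only a higher-order term.
- We obtain a tuning-free sampler with KL error $\tilde O(1/T)$ (Theorem 3). To our knowledge, it is the first decentralized sampler with a tuning-free guarantee. We also know of no earlier guarantee, tuned or not, for decentralized Langevin sampling with general Lipschitz convex potentials.

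Section 2 gives the setting and the divergent example. Section 3 presents the framework and the sampler, and Section 4 concludes. Complete proofs are in the appendix.

**Notations:** $v_{t,i}$ is the value of $v$ at round $t$ on node $i$. We write $\bar v=\frac1N\sum_i v_i$ and $\operatorname{dev}(v)=\max_i\|v_i-\bar v\|$. The ball of radius $r$ around the origin is $B_r$, and $\mathcal W$ is the 2-Wasserstein distance. Inside $\mathcal W$, $\mathrm{KL}$ and $\mathrm{TV}$, a random vector stands for its law. The letter $C$ denotes universal constants that may change between lines, and $\tilde O$ hides logarithmic factors.

## 2 Decentralized Sampling and Divergence of Local Step Sizes

### 2.1 Related Work

**Decentralized sampling.** Gürbüzbalaban et al. (2021) prove Wasserstein bounds for smooth, strongly convex potentials. Bajwa et al. (2025) add gradient tracking and allow time-varying networks, and Islam and Zhu (2026) treat constraints. Parayil et al. (2020) obtain KL bounds under smoothness and a log-Sobolev inequality. These results allow unbounded gradients and use independent noise at the nodes, so their assumptions and ours are not nested. In distributed optimization, Scaman et al. (2018) smooth nonsmooth functions using a shared seed. Here the Langevin noise provides the smoothing.

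**Adaptive and tuning-free methods.** Rensmeyer and Niggemann (2024) show that several Adam-like samplers have the wrong stationary law. FUSE builds on DoG (Ivgi et al., 2023), which estimates an unknown distance from the iterates, as we also do. Following Khaled and Jin (2024), we call a method tuning-free if it needs only crude bounds on the unknown parameters and depends polylogarithmically on their looseness. We propose a new schedule and do not analyze FUSE itself.

**Log-concave sampling.** Our one-step analysis follows Durmus et al. (2019). Our outer loop is the proximal sampler (Lee et al., 2021; Y. Chen et al., 2022), whose inexact versions were studied by Altschuler and Chewi (2024) and, with stochastic Langevin inner loops, by Huang et al. (2024). On one node with a known radius, a $1/T$ rate can be assembled from these tools. The new parts here are the adaptation and the network analysis. Centralized rejection-based samplers with known constants can reach accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ (F. Chen et al., 2026). Emulating them requires network-wide agreement on every acceptance decision, and we do not claim to improve on such protocols.

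### 2.2 Decentralized Sampling

The nodes start at the origin and wish to sample from
$$\pi(x)\propto e^{-f(x)},\qquad f=\frac1N\sum_{i=1}^N f_i ,$$
where only node $i$ has access to $f_i$. The unknown scale of the target is $R=(\mathbb E_\pi\|x\|^2)^{1/2}=\mathcal W(\delta_0,\pi)$.

**A1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\int e^{-f}<\infty$.

**A2.** A query at $x_{t,i}$ returns $g_{t,i}$, using fresh randomness that is independent across nodes and rounds. Its mean is a subgradient $\nabla f_i(x_{t,i})$, its variance $\mathbb E\|g_{t,i}-\nabla f_i(x_{t,i})\|^2$ is at most $\sigma^2\le G^2$, and $\|g_{t,i}\|\le G$.

**A3.** The mixing matrices $W_t$ are fixed in advance, doubly stochastic, and supported on the diagonal and the links available at round $t$. For some $\tau\ge1$ and all $s$, $i$ and $k\ge0$,
$$\sum_j\big|[W_{s+k-1}\cdots W_s]_{ij}-1/N\big|\le4e^{-k/\tau}.$$

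**A4.** The nodes have shared randomness, such as a common seed.

By A2, every $f_i$ is $G$-Lipschitz. Let $G_f\le G$ be the Lipschitz constant of $f$, and put $S^2=G_f^2+\sigma^2/N$. Assumption A3 allows the network to be disconnected in any single round. A fixed symmetric matrix whose second largest eigenvalue modulus is $\lambda<1$ satisfies it with $\tau=O(\log(2N)/(1-\lambda))$. Our sampler is given none of $G,G_f,\sigma,\tau,N$.

### 2.3 Divergence of Local Step Sizes

A natural attempt is to let each node normalize by its own gradients. Starting from $y_{1,i}=0$, with independent standard Gaussian vectors $\xi_t$, set
$$x_{t,i}=y_{t,i}+s_{t,i}\xi_t,\qquad y_{t+1,i}=\sum_j[W_t]_{ij}\Big(x_{t,j}-\gamma_t\frac{g_{t,j}}{\sqrt{\hat v_{t,j}}}\Big).\tag{1}$$
Here $\hat v_{t,i}$ is the mean or the maximum of $\|g_{1,i}\|^2,\dots,\|g_{t,i}\|^2$, in the style of AdaGrad or AMSGrad. The next result is a sampling analogue of the counterexample of X. Chen et al. (2021).

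**Theorem 1.** *There is an instance satisfying A1–A4 on which (1) has $\mathrm{TV}(\bar x_t,\pi)\ge0.46$ for every $t$ and all positive deterministic sequences $\gamma_t,s_{t,i}$. The same holds for every mixture of these laws.*

*Proof.* Take $d=1$, $N=2$, exact gradients and $[W_t]_{ij}=1/2$. Let $f_1(x)=3|x+3|$ and $f_2(x)=-x$. Then $f$ has slope $-2$ to the left of $-3$ and slope $1$ to the right, so $\pi([0,\infty))=\frac23e^{-3}<0.04$.

Almost surely $\hat v_{t,1}=9$ and $\hat v_{t,2}=1$, so the normalized gradients are $\pm1$ and $-1$. Their sum is never positive, which gives $\bar x_t\ge\sum_{k\le t}\bar s_k\xi_k$. Hence $\mathbb P(\bar x_t\ge0)\ge1/2$ for every $t$. ∎

The nodes in this example average their iterates perfectly in every round. The failure comes entirely from their unequal step sizes.

## 3 On the Convergence of Tuning-Free Decentralized Sampling

### 3.1 Choice of the Statistic and of the Consensus Mechanism

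*The statistic.* The classical bound for nonsmooth Langevin sampling has the form $R^2/(\eta T)+\eta G^2$, which suggests $\eta=R/(G\sqrt T)$. However, a log-concave law has Poincaré constant $O(R^2)$, so a total diffusion time of $\tilde O(R^2)$ should suffice. We therefore aim for $\eta\approx R^2/T$. This choice involves neither the gradients nor the network, so the nodes need to learn only one number.

*The consensus mechanism.* Node $i$ keeps a radius $\rho_i$ and uses the step size $\alpha\rho_i^2$. Unequal radii would replace $f$ by $\frac1N\sum_i(\rho_i/\bar\rho)^2f_i$ in the averaged drift. As in X. Chen et al. (2021), each node adds its local increments to $\rho_i$ and gossips the result in every round. The disagreement caused by an increment then decays geometrically.

Average consensus has a further benefit for sampling. The injected noise is linear in $\rho_i$, so the averaged iterate receives exactly the right amount of noise even before the radii agree.

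### 3.2 A Decentralized Langevin Framework

Algorithm 1 approximately samples the regularized target
$$\pi_{z,\rho}(x)\propto\exp\big(-f(x)-\|x-z\|^2/(2\rho^2)\big),$$
where $z$ and $\rho$ are the averages of the local inputs. Rounds are numbered from the start of the call. Each round uses one query per node and one message of $2d+1$ numbers per neighbor.

> **Algorithm 1: Decentralized Langevin epoch (with $N$ nodes)**
>
> **Input:** $\alpha\in(0,1)$, length $n$, radii $\rho_{1,i}>0$, centers $z_{1,i}$.
>
> Set $a=1-\alpha$ and $y_{1,i}=z_{1,i}$. Draw a shared index $J$ uniformly from $\{n+1,\dots,2n\}$.
>
> For $t=1,\dots,J$, draw a shared $\xi_t\sim\mathcal N(0,I)$ and, at all nodes in parallel:
>
> 1. $x_{t,i}=a\,y_{t,i}+\alpha z_{t,i}+\sqrt{1-a^2}\,\rho_{t,i}\,\xi_t$
> 2. Query $g_{t,i}$ at $x_{t,i}$
> 3. $y_{t+1,i}=\sum_j[W_t]_{ij}\,(x_{t,j}-\alpha\rho_{t,j}^2\,g_{t,j})$
> 4. $\rho_{t+1,i}=\sum_j[W_t]_{ij}\,\rho_{t,j}$ and $z_{t+1,i}=\sum_j[W_t]_{ij}\,z_{t,j}$
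>
> **Output** at node $i$: $(x_{J,i},\rho_{J+1,i})$.

Our bounds are expressed through the function
$$\mathcal E(\eta)=\eta S^2+\min\big\{\tau\eta G^2,\ \tau^2\eta^{3/2}G^3\big\}.$$

**Theorem 2.** *Assume A1–A4. Let $\rho=\bar\rho_1$, $z=\bar z_1$, $\eta=\alpha\rho^2$ and $\mathcal V=\operatorname{dev}(z_1)+\sqrt d\,\operatorname{dev}(\rho_1)$. If $\operatorname{dev}(\rho_1)\le\rho/2$ and $\tau\le1/\alpha\le n$, then Algorithm 1 satisfies*
$$\mathrm{KL}(\bar x_J\,\|\,\pi_{z,\rho})\le C\,\mathcal E(\eta)+Ce^{-\alpha n/2}(1+G\rho)(d+G\rho+G\mathcal V).\tag{2}$$
*The consensus errors satisfy*
$$\mathbb E\operatorname{dev}(x_J)\le9\tau\eta G+4e^{-\alpha n}\mathcal V,\qquad\operatorname{dev}(\rho_{J+1})\le2e^{-\alpha n}\rho.\tag{3}$$

The term $\eta S^2$ is the usual discretization error of a central machine that averages all $N$ gradients. The rest of $\mathcal E$ comes from the network and has higher order in $\eta$. The quantity $\mathcal V$ measures the disagreement created by local updates between epochs. It plays the role of the variation term of X. Chen et al. (2021), and the theorem applies to any update rule that meets its hypotheses.

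### 3.3 Application to Tuning-Free Sampling

Algorithm 2 has two stages. In the first, the nodes enlarge their radii until samples from $\pi_{0,\rho}$ are much shorter than $\rho$. In the second, they remove the bias of the quadratic term by repeatedly redrawing its center.

> **Algorithm 2: Tuning-free decentralized sampler (with $N$ nodes)**
>
> **Input:** budget $T$, range $0<r_{\min}\le r_{\max}$.
>
> Set $\ell=\lceil\log(Tr_{\max}/r_{\min})\rceil$, $n=\lfloor T/(130\ell^2)\rfloor$, $\alpha=8\ell/n$ and $\rho_i=r_{\min}$.
>
> **Tuning.** Repeat $64\ell^2$ times:
>
> 1. Run Algorithm 1 with radii $\rho_i$ and centers $0$, obtaining new $(x_i,\rho_i)$.
> 2. Node $i$ *votes* if $\|x_i\|>\rho_i/64$ and $\rho_i\le16r_{\max}$. A voting node adds $\rho_i/\ell$ to $\rho_i$.
>
> **Sampling.** Set $x_i=0$ and repeat $\ell$ times:
>
> 1. Draw a shared $\xi'\sim\mathcal N(0,I)$ and set $z_i=x_i+\rho_i\xi'$.
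> 2. Run Algorithm 1 with radii $\rho_i$ and centers $z_i$, obtaining new $(x_i,\rho_i)$.
>
> **Output** at node $i$: $x_i$.

There are at most $65\ell^2$ epochs of at most $2n$ rounds each, so the budget is respected.

**Theorem 3.** *Assume A1–A4 and $r_{\min}\le R\le r_{\max}$. There is a universal constant $C_0$ such that, if $T\ge C_0\tau G^2R^2\ell^5$, Algorithm 2 satisfies*
$$\mathrm{KL}(\bar x\,\|\,\pi)\le C\,\mathcal E(\eta_*)=\tilde O\Big(\frac{R^2(G_f^2+\sigma^2/N)}{T}+\min\Big\{\frac{\tau G^2R^2}{T},\ \frac{\tau^2G^3R^3}{T^{3/2}}\Big\}\Big),$$
*where $\eta_*=R^2\ell^5/T$. Moreover, $\mathbb E\operatorname{dev}(x)\le C\tau G\eta_*$, and every node has $\mathrm{TV}(x_i,\pi)\le C\tau G\sqrt{\eta_*}$.*

The bound covers all the randomness, including that of the tuning stage. The range $[r_{\min},r_{\max}]$ enters only through $\ell$. Solving for $T$ gives the following complexity.

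**Corollary 3.1.** *For $\varepsilon\in(0,1)$, Algorithm 2 achieves $\mathrm{KL}(\bar x\|\pi)\le\varepsilon$ with a budget of*
$$T=\tilde O\Big(\frac{R^2(G_f^2+\sigma^2/N)}{\varepsilon}+G^2R^2\min\Big\{\frac{\tau}{\varepsilon},\frac{\tau^{4/3}}{\varepsilon^{2/3}}\Big\}\Big).$$

For small $\varepsilon$ the first term dominates. It is independent of $\tau$, and its variance part has linear speedup in $N$. For $N=1$ we obtain an implementable sampler with complexity $\tilde O(G^2R^2/\varepsilon)$. From the same starting point, the nonsmooth bounds for tuned Langevin sampling (Durmus et al., 2019) and for idealized FUSE give $\tilde O(G^2R^2/\varepsilon^2)$.

**Proof Sketch of Theorems 2 and 3.**

*Step 1: Tracking.* Gossiping the radii together with the iterates also corrects the noise injected in earlier rounds. The nodes therefore differ by $O(\tau\eta G)$, plus a geometrically decaying multiple of $\mathcal V$.

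*Step 2: Smoothing.* A disagreement $\delta$ normally costs $G\delta$ for a nonsmooth function. Under common Gaussian noise it costs $O(G\delta^2/\sqrt\eta)$. Inserting this in a Wasserstein recursion proves Theorem 2.

*Step 3: Learning the radius.* Votes are frequent while $\bar\rho\le8R$ and rare when $\bar\rho$ is a large constant times $R\sqrt\ell$. The final radius lies between these levels with high probability, and the sampling stage then converges geometrically.

## 4 Conclusion

We have shown that consensus on adaptive step sizes yields a tuning-free decentralized sampler for nonsmooth log-concave targets. Its KL error is $\tilde O(1/T)$, with a leading term that does not depend on the connectivity of the network. The study is theoretical, and we have not optimized constants or logarithmic factors. It remains open whether the same rate holds without shared randomness or without bounded subgradients.

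# Appendix

Appendix A contains the auxiliary lemmas. Appendices B and C prove Theorems 2 and 3.

## A Proof of Auxiliary Lemmas

We use four published results.

**(F1)** Let $H=\mathrm{KL}(\cdot\,\|\,\mathcal N(z,\rho^2I))$ and $a\in(0,1)$. Let $x=ay+(1-a)z+\sqrt{1-a^2}\,\rho\,\xi$, with $\xi$ standard Gaussian and independent of $y$. If $y$ and $\mu$ have finite second moments, then
$$\mathcal W^2(x,\mu)\le a\,\mathcal W^2(y,\mu)+2(1-a)\rho^2\big(H(\mu)-H(x)\big).$$
This is the evolution variational inequality of the Ornstein–Uhlenbeck flow (Ambrosio et al., 2008, Section 11.2), in the integrated form of Daneri and Savaré (2008).

**(F2)** If $\mu$ is log-concave and $\mu(B_s)\ge2/3$, then $\mu(B_{ts}^c)\le2^{-(t+1)/2}$ for $t\ge1$ (Borell, 1974).

**(F3)** For $t\ge1$, $\pi(B_{tR}^c)\le e^{1-t}$ (Lovász and Vempala, 2007, Lemma 5.17).

**(F4)** The Cheeger constant of $\pi$ is at least $(\log2)/(2R)$ (Kannan et al., 1995; Lovász and Vempala, 2007). By Cheeger's inequality, $\operatorname{Var}_\pi u\le34R^2\,\mathbb E_\pi\|\nabla u\|^2$.

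**Lemma A.1.** *Let $h$ be convex and $G$-Lipschitz, and put $\Delta_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle$. For fixed $m,m'\in\mathbb R^d$ and $s,s'>0$,*
$$\mathbb E\,\Delta_h(m'+s'\xi,\,m+s\xi)\le\min\Big\{2G\|m'-m\|,\ \frac{G\|m'-m\|^2}{2s}\Big\}+2G\sqrt d\,|s'-s|.$$

*Proof.* The function $\Delta_h$ is $2G$-Lipschitz in its first argument. Replacing $s'$ by $s$ therefore costs at most the last term, and the first bound in the minimum also follows.

For the second bound, let $F(m)=\mathbb E\,h(m+s\xi)$. When $s'=s$, the expectation equals $\Delta_F(m',m)$. For a unit vector $v$, Gaussian integration by parts gives
$$v^\top\nabla^2F(m)\,v=s^{-1}\,\mathbb E\big[\langle\nabla h(m+s\xi),v\rangle\langle\xi,v\rangle\big]\le G/s.$$
Taylor's formula completes the proof. ∎

**Lemma A.2.** *For all $\rho,s>0$, $\pi_{0,\rho}(B_s^c)\le\pi(B_s^c)$. If $\rho\le8R$, then $\pi_{0,\rho}(B_{\rho/32}^c)>1/4$.*

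*Proof.* The first claim holds because $d\pi_{0,\rho}/d\pi$ is a decreasing function of $\|x\|$.

For the second, put $s=\rho/32$ and suppose that $\pi_{0,\rho}(B_s)\ge3/4$. Let $\theta(r)=\pi(B_s)/\pi(B_r)$. The Gaussian factor lies in $[e^{-81/2048},1]$ on $B_{9s}$, so
$$\theta(9s)\ge\tfrac34e^{-81/2048}>0.72.$$
If $\pi(B_s)<2/3$, continuity gives $r>9s$ with $\theta(r)=2/3$. Applying (F2) to $\pi$ conditioned on $B_r$ gives $\pi(B_{9s})/\pi(B_r)\ge31/32$. Then $\theta(r)\ge0.72\cdot31/32>2/3$, a contradiction.

Thus $\pi(B_s)\ge2/3$, and (F2) yields
$$R^2\le s^2\Big(1+\int_1^\infty2t\,2^{-(t+1)/2}\,dt\Big)<13s^2.$$
This gives $R<4s=\rho/8$, contrary to the hypothesis. ∎

The contraction in the next lemma is due to Y. Chen et al. (2022). We include a short proof that needs no smoothness.

**Lemma A.3.** *Fix $\rho>0$. Let $X_0=0$ and $Z_k=X_{k-1}+\rho\xi'_k$, with fresh standard Gaussians $\xi'_k$. Let $\mathcal G_k$ be a $\sigma$-field for which $Z_1,X_1,\dots,X_{k-1},Z_k$ are measurable. Suppose that*
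$$\sum_{k=1}^\ell\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_k\mid\mathcal G_k)\,\big\|\,\pi_{Z_k,\rho}\big)\le\kappa.$$
*Then $\mathrm{KL}(X_\ell\|\pi)\le\kappa+R^2/(2\rho^2)$. If $\rho\ge8R$, then also $\mathrm{KL}(X_\ell\|\pi)\le2\kappa+e^{-\ell}$.*

*Proof.* Let $\gamma=\mathcal N(0,\rho^2I)$ and $p=\pi*\gamma$. If $X\sim\pi$ and $Z=X+\rho\xi$, then $Z\sim p$, and $X$ has conditional law $\pi_{Z,\rho}$. Call the chain *exact* if it draws each $X_k$ from $\pi_{Z_k,\rho}$.

The exact chain with $Z_1\sim p$ is stationary. Convexity of KL gives $\mathrm{KL}(\gamma\|p)\le R^2/(2\rho^2)$. The chain rule, convexity and data processing now prove the first claim. They also give $\mathrm{KL}(X_\ell\|\nu)\le\kappa$, where $\nu$ is the final law of the exact chain with $Z_1\sim\gamma$.

Now let $\rho\ge8R$. For bounded $h$, define $u(x)=\mathbb E\,h(x+\rho\xi)$. Since $\nabla u(x)=\rho^{-1}\mathbb E[h(x+\rho\xi)\xi]$, Bessel's inequality gives $\|\nabla u(x)\|^2\le\rho^{-2}\operatorname{Var}h(x+\rho\xi)$. By (F4) and the law of total variance,
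$$\operatorname{Var}_\pi u\le\tfrac{34}{64}\big(\operatorname{Var}_ph-\operatorname{Var}_\pi u\big).$$
Hence $\operatorname{Var}_\pi u\le\frac{34}{98}\operatorname{Var}_ph\le e^{-1}\operatorname{Var}_ph$, and this extends to $h\in L^2(p)$ by density.

In the exact chain, if $Z_k$ has density $h$ with respect to $p$, then $X_k$ has density $u$ with respect to $\pi$. Adding Gaussian noise does not increase $\chi^2$. Therefore $\chi^2(\nu\|\pi)\le e^{-\ell}\chi^2(\gamma\|p)$.

Let $m=\mathbb E_\pi x$. Jensen's inequality gives
$$p(z)/\gamma(z)\ge\exp\big(\langle z,m\rangle/\rho^2-R^2/(2\rho^2)\big),$$
so $1+\chi^2(\gamma\|p)=\mathbb E_\gamma[\gamma/p]\le e^{R^2/\rho^2}\le2$. Finally, the Donsker–Varadhan inequality applied to $\log(d\nu/d\pi)$ gives
$$\mathrm{KL}(X_\ell\|\pi)\le2\,\mathrm{KL}(X_\ell\|\nu)+\log\big(1+\chi^2(\nu\|\pi)\big)\le2\kappa+e^{-\ell}.\qquad∎$$

## B Proof of Theorem 2

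Since $J$ is independent of the other randomness, we may continue the recursion up to round $2n$. Gossip preserves averages and takes convex combinations. Thus $\bar z_t=z$, $\bar\rho_t=\rho$ and $\rho_{t,i}\in[\rho/2,3\rho/2]$ for all $t$.

*Step 1: Consensus error.* Let $P$ be a product of $k$ consecutive mixing matrices. For any $c$, we have $(Pv)_i-\bar v=\sum_j(P_{ij}-1/N)(v_j-c)$. By A3,
$$\operatorname{dev}(Pv)\le4e^{-k/\tau}\max_j\|v_j-c\|.\tag{4}$$
Because $\alpha\le1/\tau$, this proves the bound on $\operatorname{dev}(\rho_{J+1})$ in (3). It also gives
$$\operatorname{dev}(z_t)+\sqrt d\,\operatorname{dev}(\rho_t)\le\mathcal V_t:=4e^{-\alpha(t-1)}\mathcal V.$$

Define $\omega_0=0$, $q_{1,i}=0$ and
$$\omega_t=a\omega_{t-1}+\sqrt{1-a^2}\,\xi_t,\qquad q_{t+1,i}=a\sum_j[W_t]_{ij}\big(q_{t,j}+\alpha\rho_{t,j}^2g_{t,j}\big).$$
Lines 3 and 4 of Algorithm 1 use the same matrix, so induction on $t$ gives
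$$x_{t,i}=z_{t,i}+\rho_{t,i}\,\omega_t-q_{t,i}.$$
Each $\omega_t$ is a centered Gaussian with covariance at most $I$, so $\mathbb E\|\omega_t\|\le\sqrt d$. Unrolling $q_t$ and using (4) with $c=0$ gives
$$\operatorname{dev}(q_t)\le\sum_{k\ge1}4e^{-k/\tau}\cdot\tfrac94\eta G\le9\tau\eta G.$$

Write $x_{t,i}=m_{t,i}+s_{t,i}\xi_t$, where
$$m_{t,i}=z_{t,i}+a\rho_{t,i}\omega_{t-1}-q_{t,i},\qquad s_{t,i}=\sqrt{1-a^2}\,\rho_{t,i}\ge\sqrt\eta/2.$$
Both quantities are determined before $\xi_t$ is drawn. The preceding bounds show that
$$\max\{\mathbb E\operatorname{dev}(x_t),\ \mathbb E\operatorname{dev}(m_t)\}\le9\tau\eta G+\mathcal V_t.\tag{5}$$
Since $J\ge n+1$, this completes the proof of (3).

*Step 2: Cost of querying at different points.* Let $\Gamma_t=\frac1N\sum_i\mathbb E\,\Delta_{f_i}(\bar x_t,x_{t,i})$. The function
$$\beta(\delta)=\min\{2G\delta,\ G\delta^2/\sqrt\eta\}$$
is increasing and $4G$-Lipschitz on $[0,\infty)$. Applying Lemma A.1 conditionally on the past, and then (5), gives
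$$\Gamma_t\le\mathbb E\,\beta(\operatorname{dev}(m_t))+2G\mathcal V_t\le\beta(9\tau\eta G)+6G\mathcal V_t.\tag{6}$$

Averaging the tangent planes of the $f_i$ shows that $\frac1N\sum_i\nabla f_i(x_{t,i})$ is the slope of an affine minorant of $f$. Its norm is therefore at most $G_f$. By the independence in A2, $\mathbb E\|\bar g_t\|^2\le S^2$.

*Step 3: One round.* Write $\mu=\pi_{z,\rho}$, $D_t=\mathcal W(\bar y_t,\mu)$ and $K_t=\mathrm{KL}(\bar x_t\|\mu)$. The averages satisfy
$$\bar x_t=a\bar y_t+\alpha z+\sqrt{1-a^2}\,\rho\,\xi_t,\qquad\bar y_{t+1}=\bar x_t-\eta\bar g_t-b_t,$$
where $b_t=\frac\alpha N\sum_i(\rho_{t,i}^2-\rho^2)g_{t,i}$ is the error due to unequal step sizes. It obeys $\|b_t\|\le\frac52\alpha G\rho\operatorname{dev}(\rho_t)$.

The law of $\bar x_t$ has a density. By Brenier's theorem, there is an optimal coupling $(\bar x_t,U)$ with $U\sim\mu$ in which $U$ is a function of $\bar x_t$. Convexity gives
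$$\langle\nabla f_i(x_{t,i}),\bar x_t-U\rangle\ge f_i(\bar x_t)-f_i(U)-\Delta_{f_i}(\bar x_t,x_{t,i}).$$
Expanding the square and using unbiasedness, we obtain
$$\mathbb E\|\bar x_t-\eta\bar g_t-U\|^2\le\mathcal W^2(\bar x_t,\mu)-2\eta\big(\mathbb Ef(\bar x_t)-\mathbb E_\mu f\big)+2\eta\Gamma_t+\eta^2S^2.$$
With $H$ as in (F1), we have $K_t=H(\bar x_t)-H(\mu)+\mathbb Ef(\bar x_t)-\mathbb E_\mu f$. Hence (F1) bounds the right side by
$$aD_t^2-2\eta K_t+2\eta\Gamma_t+\eta^2S^2.$$

To include $b_t$, use $\|v-b\|^2\le(1+\alpha/2)\|v\|^2+(3/\alpha)\|b\|^2$. Since $\operatorname{dev}(\rho_t)\le\min\{\rho/2,\mathcal V_t\}$, we have $(3/\alpha)\|b_t\|^2\le10\eta G^2\rho\mathcal V_t$. Together with (6), this yields
$$D_{t+1}^2\le(1-\alpha/2)D_t^2-2\eta K_t+C\eta\big(\mathcal E(\eta)+Me^{-\alpha(t-1)}\big),\tag{7}$$
where $M=G(1+G\rho)\mathcal V$.

*Step 4: Summation.* We have $\bar y_1=z$, so $D_1^2=\mathbb E_\mu\|x-z\|^2$. Integration by parts gives
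$$d=\mathbb E_\mu\langle\nabla f(x)+(x-z)/\rho^2,\,x-z\rangle\ge D_1^2/\rho^2-GD_1.$$
Thus $D_1^2\le\rho^2(2d+G^2\rho^2)$. Dropping $K_t\ge0$ and iterating (7) over the first $n$ rounds gives
$$D_{n+1}^2\le C\rho^2\big(\mathcal E(\eta)+e^{-\alpha n/2}(d+G^2\rho^2+M)\big).$$
Now sum (7) over $t=n+1,\dots,2n$. By convexity of KL,
$$\mathrm{KL}(\bar x_J\|\mu)\le\frac1n\sum_{t=n+1}^{2n}K_t\le\frac{D_{n+1}^2}{2\eta n}+C\big(\mathcal E(\eta)+Me^{-\alpha n}\big).$$
Since $\eta n\ge\rho^2$, this proves (2). ∎

## C Proof of Theorem 3

The constants $C$ below do not depend on $C_0$, which we take sufficiently large. In each epoch, $\rho$ denotes the average radius and $\eta=\alpha\rho^2$. Only votes change $\rho$, so it never decreases. Assumption A3 is uniform over starting rounds, so Theorem 2 can be applied conditionally on the history before an epoch.

*Step 1: Bounds valid in every epoch.* Integration by parts gives $d=\mathbb E_\pi\langle\nabla f(x),x\rangle\le G_fR$. With the condition on $T$, this implies
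$$1\le d\le G_fR\le GR\le\sqrt T,\qquad\ell\ge10,\qquad\frac1T\le\alpha\le\frac{C\ell^3}{T},\qquad\alpha\tau\le\frac12.$$
We also have $\alpha n=8\ell$, $e^\ell\ge T$ and $\mathcal E(\eta)\le3\tau\eta G^2$. All radii stay in $[r_{\min},32r_{\max}]$, and $r_{\max}\le Re^\ell/T$. Therefore
$$G\rho\le e^\ell,\qquad R/\rho\le e^\ell.\tag{8}$$

We check the hypothesis $\operatorname{dev}(\rho_1)\le\rho/2$ by induction over epochs. It holds initially. If it holds at the start of an epoch, (3) puts all returned radii in $[0.9\rho,1.1\rho]$. After voting they lie in $[0.9\rho,1.21\rho]$ and their mean is at least $\rho$, so it holds again.

In a tuning epoch, $\mathcal V\le\sqrt d\,\rho/2$. Let $\mathbb E'$ denote expectation conditional on the whole tuning stage, and let $\mathcal V^{(k)}$ be the value of $\mathcal V$ in sampling epoch $k$. We have $\mathbb E'\mathcal V^{(1)}\le\sqrt d\,\rho$, and (3) gives
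$$\mathbb E'\mathcal V^{(k+1)}\le9G\rho^2+4e^{-8\ell}\,\mathbb E'\mathcal V^{(k)}+\sqrt d\,\rho.$$
By induction,
$$\mathbb E'\mathcal V^{(k)}\le18G\rho^2+2\sqrt d\,\rho\le20e^{2\ell}/G.\tag{9}$$
Consequently, the second term of (2) is at most $Ce^{-4\ell}e^{3\ell}\le C/T$ in each tuning epoch. The same bound holds in $\mathbb E'$-expectation in each sampling epoch.

*Step 2: The learned radius.* Put $R_+=1024R\sqrt\ell$, and let $\mathcal A$ be the event that tuning ends with $8R<\rho\le3R_+$. We claim that
$$\mathbb P(\mathcal A^c)\le2e^{-3\ell}.\tag{10}$$

Consider a tuning epoch that starts with $\rho\le3R_+$, so that $\eta\le CR^2\ell^4/T$. Conditionally on its past, Theorem 2 and Markov's inequality give
$$\mathrm{KL}(\bar x_J\|\pi_{0,\rho})\le C(\tau\eta G^2+1/T)\le\frac{C}{C_0\ell},$$
$$\mathbb P\big(\operatorname{dev}(x_J)>\rho/256\big)\le C\big(\tau\alpha\rho G+e^{-8\ell}\sqrt d\big)\le\frac{C}{C_0\ell}.$$
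We transfer probabilities using $|\sqrt{\nu(A)}-\sqrt{\mu(A)}|\le\sqrt{\mathrm{KL}(\nu\|\mu)}$, which follows from $\int(\sqrt{d\nu}-\sqrt{d\mu})^2\le\mathrm{KL}(\nu\|\mu)$.

First suppose that $\rho\le8R$. The cap $16r_{\max}$ is then inactive. If $\|\bar x_J\|>\rho/32$ and $\operatorname{dev}(x_J)\le\rho/256$, every node votes. By Lemma A.2 and the bounds above, this has conditional probability at least $1/8$.

Call an epoch successful if all nodes vote or if it starts with $\rho>8R$. The number of successes stochastically dominates a $\mathrm{Binomial}(64\ell^2,1/8)$ variable. By Chernoff's bound, it is at least $4\ell^2$ with probability at least $1-e^{-\ell^2}$. In that case tuning ends above $8R$, because
$$r_{\min}(1+1/\ell)^{4\ell^2}\ge r_{\min}e^{2\ell}>8R.$$

Next suppose that $R_+<\rho\le3R_+$. If some node votes and $\operatorname{dev}(x_J)\le\rho/256$, then $\|\bar x_J\|>\rho/128$. By Lemma A.2 and (F3), the conditional probability of any vote is at most
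$$p_0=2e^{1-8\sqrt\ell}+\frac{C}{C_0\ell}\le\frac{e^{-4}}{64\ell}.$$
One epoch multiplies $\rho$ by at most $1+1/\ell$, so its first value above $R_+$ is at most $1.1R_+$. Since $3/1.1>e$, exceeding $3R_+$ requires at least $\ell$ epochs that start in $(R_+,3R_+]$ and contain a vote. The probability of this is at most
$$\binom{64\ell^2}{\ell}p_0^\ell\le(64e\ell p_0)^\ell\le e^{-3\ell}.$$
This proves (10).

*Step 3: The sampling stage.* Condition on the tuning stage, which fixes $\rho$. The averaged centers satisfy $\bar z=\bar x+\rho\xi'$. By Theorem 2 and Step 1, Lemma A.3 applies with
$$\kappa=C\ell\big(\mathcal E(\alpha\rho^2)+1/T\big).$$

On $\mathcal A$ we have $\rho\ge8R$ and $\alpha\rho^2\le C\eta_*/\ell$. For $c\ge1$, the function $\mathcal E$ satisfies $c\,\mathcal E(\eta)\le\mathcal E(c\eta)\le c^{3/2}\mathcal E(\eta)$. The conditional KL error is therefore at most
$$2\kappa+e^{-\ell}\le C\big(\mathcal E(\eta_*)+\ell/T\big).$$
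On $\mathcal A^c$, the first claim of Lemma A.3 and (8) bound it by $C\ell e^{2\ell}$. By convexity of KL and (10),
$$\mathrm{KL}(\bar x\|\pi)\le C\big(\mathcal E(\eta_*)+\ell/T+\ell e^{-\ell}\big)\le C\,\mathcal E(\eta_*).$$
The last inequality uses $RS\ge RG_f\ge1$.

*Step 4: Individual nodes.* By (8) and (10), the final radius satisfies $\mathbb E\rho^2\le9R_+^2+2e^{-\ell}/G^2\le CR^2\ell$. Hence $\mathbb E\eta\le C\eta_*$. Applying (3) and (9) to the last epoch gives $\mathbb E\operatorname{dev}(x)\le C\tau G\eta_*$.

Finally, condition on $J$ and on everything before the last noise vector $\xi_J$. Then $x_i$ and $\bar x$ have laws $\mathcal N(m_{J,i},s_{J,i}^2I)$ and $\mathcal N(\bar m_J,\bar s_J^2I)$. Here $\bar s_J\ge\sqrt\eta$ and $s_{J,i}/\bar s_J=\rho_{J,i}/\rho\in[1/2,3/2]$. By Pinsker's inequality, their total variation distance is at most
$$C\Big(\frac{\operatorname{dev}(m_J)}{\sqrt\eta}+\frac{\sqrt d\,\operatorname{dev}(\rho_J)}{\rho}\Big).$$
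Using (5), $\rho\ge\sqrt\eta$ and convexity of total variation, we get
$$\mathrm{TV}(x_i,\bar x)\le C\,\mathbb E\big[\tau G\sqrt\eta+e^{-8\ell}\mathcal V^{(\ell)}/\sqrt\eta\big].$$
By (8) and (9), $\mathbb E'\mathcal V^{(\ell)}/\sqrt\eta\le C(G\rho+\sqrt d)/\sqrt\alpha\le Ce^{2\ell}$. Thus $\mathrm{TV}(x_i,\bar x)\le C\tau G\sqrt{\eta_*}$. Step 3 and Pinsker's inequality give the same bound for $\mathrm{TV}(\bar x,\pi)$, and the triangle inequality completes the proof. ∎
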